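# A Complexity Classification of No-Reset Shortest Paths with Recourse by Minor-Closed Classes of Strong Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

A traveler crosses a directed network whose arcs have independent, nonnegative, finitely supported random lengths. Each length is revealed at the tail of its arc and never changes. Minimizing the expected distance traveled is polynomial on acyclic networks and PSPACE-hard in general. We classify the cases obtained by requiring the undirected graph underlying each strong component to belong to a fixed minor-closed class. There are four:

1. The problem is polynomial.
2. It is #P-hard but has a fully polynomial approximation scheme.
3. It has no such scheme unless P = NP, but has an $O(n^2)$-approximation on $n$-node networks.
4. For every fixed $\epsilon>0$, its value is NP-hard to approximate within $2^{I^{1-\epsilon}}$, where $I$ is the input size.

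The case is determined by whether the class contains all paths, all stars, and all stars with one added edge.

**Keywords:** stochastic network; shortest path; recourse; graph minor; approximation

## 1 Introduction

An instance of the *shortest path with recourse (SPR) problem* consists of a directed network $G=(N,A)$ on $n$ nodes, a source $s$, a sink $t$, and a random length $L_{ij}\ge 0$ for each arc. A traveler who reaches node $i$ learns the lengths of the arcs leaving $i$, and may use everything seen so far in choosing the next arc. We study the *no-reset* version, in which each length is drawn once and is paid at every traversal. Let $v_i$ be the least expected length of a trip from $i$ to $t$.

Our results hold in each of two models.

**Arc-independent arclengths:** The lengths are mutually independent. Each is specified by a finite list of values and probabilities.

**Node-independent arclengths:** The lengths leaving a node form a random vector, specified by a finite list of vectors and probabilities. Different nodes are independent.

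All data are rationals written in binary, and $I$ is the size of the input. We assume that there are no loops or parallel arcs, that no arc leaves $t$, and that every node can reach $t$.

Recourse models were studied by Andreatta and Romeo [2] and by Polychronopoulos and Tsitsiklis [15]. Papadimitriou and Yannakakis [14] introduced the closely related *Canadian traveler problem*. Provan [16] tabulated the complexity of SPR according to dependence, reset and acyclicity. For independent lengths without reset, his table distinguishes acyclic networks, which are polynomial, from networks with cycles, which are NP-hard.

Later work has settled some special cases. Nikolova and Karger [13] and Bnaya, Felner and Shimony [3] solve undirected networks of disjoint paths, for certain two-valued lengths and for randomly blocked edges, respectively. Van Ee and Sitters [8] prove NP-hardness on series-parallel graphs. Fried, Shimony, Benbassat and Wenner [9] prove PSPACE-completeness for general undirected and directed networks. They record only exponential approximation ratios for directed networks, and they ask for the most general topologies on which the problem is tractable or easy to approximate.

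We address this question for directed networks by measuring how far they are from being acyclic. The *shape* of a strong component is the simple undirected graph underlying it. For a minor-closed class $\mathcal C$ containing the one-vertex graph, let $\mathrm{SPR}(\mathcal C)$ be SPR restricted to networks all of whose shapes lie in $\mathcal C$. The arcs between components are unrestricted. Acyclic networks are those in which every shape is a single vertex.

Let $P_k$ be the path on $k$ vertices and $S_k$ the star with $k$ leaves. For $k\ge2$, let $S_k^+$ be $S_k$ with an edge added between two leaves. A *$\rho$-approximation algorithm* produces in polynomial time a number $U\le\rho v_s$ and a policy of expected length at most $U$, whose moves are computable in polynomial time. An *FPTAS* does this for $\rho=1+\epsilon$ in time polynomial in $I$ and $1/\epsilon$. Our lower bounds concern computing or approximating the number $v_s$.

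**Theorem 1** *Fix a minor-closed class $\mathcal C$. In either independence model, with nonnegative lengths and no reset, exactly one of the following cases applies to $\mathrm{SPR}(\mathcal C)$.*

*(a) $\mathcal C$ omits some path and some star. Then $v_s$ and an optimal policy can be found in polynomial time.*

*(b) $\mathcal C$ contains all paths and omits some star. Then there is an FPTAS, and computing $v_s$ is #P-hard.*

*(c) $\mathcal C$ contains all stars and omits some $S_k^+$. Then there is an $8n^2$-approximation algorithm. There is no FPTAS unless P = NP, and computing $v_s$ is PSPACE-hard.*

*(d) $\mathcal C$ contains every $S_k^+$. Then for each fixed $\epsilon>0$ it is NP-hard to approximate $v_s$ within a factor $2^{I^{1-\epsilon}}$, even when all lengths are 0 or 1.*

| shapes allowed | algorithm | lower bound |
|---|---|---|
| bounded size | exact | none |
| paths and cycles; no $S_k$ minor, fixed $k\ge3$ | FPTAS | #P-hard |
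| stars; trees | ratio $O(n^2)$ | PSPACE-hard; no FPTAS unless P = NP |
| at most one cycle; outerplanar; planar | | ratio $2^{I^{1-\epsilon}}$ is NP-hard |

Table 1: Examples of the four cases

We make three remarks.

- The boundary between (c) and (d) is a single edge. Components that are arbitrary trees permit a polynomial ratio. Components that are stars with one triangle do not.
- For arc-independent lengths the bound in (d) is nearly tight. All arcs take their largest values with probability $2^{-O(I)}$, so a fixed shortest path for those values has ratio $2^{O(I)}$.
- In (c) we do not determine the best ratio.

Section 2 reduces SPR to a problem on one component and gives the graph theory needed. Sections 3 and 4 give the algorithms. Sections 5 and 6 prove the lower bounds in (c) and (d).

## 2 Reducing SPR to its strong components

The traveler learns nothing between first visits to nodes, and so may as well follow a shortest known path from one first visit to the next. SPR is therefore a finite dynamic program and has a deterministic optimal policy.

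Let $Q\ne\{t\}$ be a strong component, and suppose numbers $u_j\ge0$ are assigned to the heads of the arcs leaving $Q$. The *exit price* at $i\in Q$ is

$$X_i=\min\{L_{ij}+u_j:\ (i,j)\in A,\ j\notin Q\},$$

or $\infty$ if there is no such arc. In the *component problem* the traveler starts at $r\in Q$, moves inside $Q$, and finishes by paying the exit price at the current node. Write $\mathrm{opt}_r(u)$ for its value. A traveler who leaves $Q$ cannot return and has learned nothing about later components. Hence $v_r=\mathrm{opt}_r(v)$.

The *observation* $\omega_i$ consists of $X_i$ and the lengths of the arcs from $i$ to nodes of $Q$. Observations at different nodes are independent. In the arc-independent model the entries of $\omega_i$ are also independent, and each has polynomially many values. In the node-independent model $\omega_i$ itself has polynomially many values. These distributions are computable in polynomial time.

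Let $0<\delta\le1$, $\gamma=1+\delta$ and $1\le\rho\le n/\delta$. A *$(\gamma,\rho)$-solution* of the component problem is a number $\hat u_r$ and a policy such that

$$E[\ell/\rho+X]\ \le\ \hat u_r\ \le\ \gamma^{|Q|}\,\mathrm{opt}_r(u). \tag{1}$$

Here $\ell$ is the length traveled inside $Q$ and $X$ is the exit price paid. It is essential that $\rho$ divides only $\ell$, since this prevents it from compounding over successive components.

**Lemma 1** *Suppose $(\gamma,\rho)$-solutions can be found for the components of $G$ in time polynomial in the size of their data and $1/\delta$. Then in time polynomial in $I$ and $1/\delta$ one can find a number $U\le\rho\gamma^{2n}v_s$ and a policy of expected length at most $U$.*

**Proof** Put $u_t=0$ and process the components in reverse topological order. For each node $r$, let $u_r$ be $\hat u_r$ rounded up to an integer power of $\gamma$, with 0 left unchanged.

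Suppose the $n'$ nodes processed before $Q$ satisfy $u_j\le\gamma^{2n'}v_j$. Then $\mathrm{opt}_r(u)\le\gamma^{2n'}v_r$, and so $u_r\le\gamma^{2(n'+|Q|)}v_r$ for $r\in Q$.

Concatenate the component policies. If the traveler leaves $Q$ along $(i,j)$, then by induction the expected length from $r$ is at most $E[\ell+L_{ij}+\rho u_j]$. By (1) this is at most $\rho u_r$. Take $U=\rho u_s$.

Finally, each $v_r$ is 0 or lies between $2^{-O(I)}$ and $2^{O(I)}$. Since $v_r/\rho\le u_r\le\gamma^{2n}v_r$, the rounded numbers have polynomial size. □

**Lemma 2** *Let $H$ be a connected graph and $k\ge2$.*

*(i) If $H$ has no $S_k$ minor, then every connected vertex set has fewer than $k$ neighbors outside it.*

*(ii) If $H$ has neither an $S_k$ nor a $P_k$ minor, then it has at most $k^k$ vertices.*

*(iii) If $H$ has no $S_k^+$ minor, then it is a tree or has no $S_{3k}$ minor.*

**Proof** For (i), contract the set to one vertex. In particular all degrees are less than $k$. Under the hypothesis of (ii) all distances are less than $k$ as well, and the bound follows.

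For (iii), suppose $H$ is not a tree and has an $S_{3k}$ minor. Then it contains a tree with at least $3k$ leaves. Attaching a new vertex to a tree never reduces the number of leaves, so some spanning tree has at least $3k$ leaves. A non-tree edge closes a cycle containing at most two of them.

Along tree edges, contract into this cycle all vertices off it that are not leaves. We obtain a cycle with at least $3k-2$ pendant vertices. Contract the cycle to a triangle. Some corner has at least $k-2$ pendant vertices, which gives an $S_k^+$ minor. □

## 3 An approximation scheme for components with no large star minor

Fix $k$ and let the shape of $Q$ have no $S_k$ minor. We show that a bounded number of distances summarizes everything useful that the traveler has learned.

Let $W$ be the set of visited nodes and $\partial W$ its set of outside neighbors in the shape. By Lemma 2(i), $|\partial W|<k$. The set $W$ is the connected component containing $r$ after $\partial W$ is deleted from the shape. There are therefore at most $(n+1)^k$ possibilities for $W$. Also, at most $(k-1)^2$ nodes of $W$ have a neighbor in $\partial W$.

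Let $i$ be the node just discovered. Define a matrix $D$ whose rows are indexed by $i$ and the nodes of $W$ with a neighbor in $\partial W$. Its columns are indexed by $\partial W$ and a symbol $*$. We regard an exit as an arc to $*$ of length $L_{j*}=X_j$. The entry $D(p,q)$ is the least length of a path from $p$ to $q$ with all nodes except $q$ in $W$. There are at most $k^3$ entries.

If $j\in\partial W$ is discovered next, the new matrix $D'$ is given by

$$
\begin{aligned}
D'(j,q)&=\min\Big\{L_{jq},\ \min_{p\in W}\big(L_{jp}+D(p,q)\big)\Big\},\\
D'(p,q)&=\min\{D(p,q),\ D(p,j)+D'(j,q)\},\qquad p\ne j,
\end{aligned}\tag{2}
$$

where missing arcs and missing entries count as $\infty$. The remaining optimal cost satisfies

$$F(W,i,D)=\min\Big\{D(i,*),\ \min_{j\in\partial W}\big(D(i,j)+E\,F(W\cup\{j\},j,D')\big)\Big\}. \tag{3}$$

Since degrees are bounded, each expectation has polynomially many terms.

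**Lemma 3** *For fixed $k$, a component whose shape has no $S_k$ minor has a $(\gamma,1)$-solution computable in time polynomial in its data and $1/\delta$. If all components have bounded size, then SPR is solvable exactly in polynomial time.*

**Proof** Equations (2) and (3) define $F$ for arbitrary matrices with entries in $[0,\infty]$. By backward induction on $|W|$, it is nondecreasing in $D$ and satisfies $F(W,i,\gamma D)\le\gamma F(W,i,D)$.

Modify the recursion by rounding each finite positive entry up to a power of $\gamma$ after every discovery. At most $|Q|$ roundings occur along any trajectory, so the resulting value $\hat u_r$ is at most $\gamma^{|Q|}\mathrm{opt}_r(u)$. The traveler makes the choices of the rounded recursion and moves along true shortest known paths. Rounded entries dominate true ones, so the expected cost is at most $\hat u_r$.

Every rounded entry that can occur is within a factor $\gamma^n$ of a true path length. It therefore has polynomially many possible values, each of polynomial size. As $D$ has at most $k^3$ entries, the recursion has polynomially many states.

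If $|Q|$ is bounded, the observations in $Q$ have polynomially many joint values, and (3) can be evaluated without rounding. Each $v_r$ is the expected length of a deterministic policy, so its denominator divides the product of the denominators in the input. The numbers thus keep polynomial size from one component to the next. □

Approximation is needed as soon as long paths are allowed.

**Lemma 4** *Computing $v_s$ is #P-hard when every shape is a path.*

**Proof** Given positive integers $w_1,\dots,w_q$ and $B$, it is #P-hard to count the subsets of weight at least $B$ (see [7]). Take nodes $s=0,1,\dots,q$ and $t$. Arc $(i-1,i)$ has length 0, and arc $(i,i-1)$ has length 0 or $w_i$ with equal probability. Arc $(0,t)$ has length $B$, and arc $(q,t)$ has length 0 or $2B$ with equal probability.

Before $q$ has been seen, walking there and exiting costs $B$ in expectation, while finishing without seeing $q$ costs at least $B$. So it is optimal to walk to $q$ first. If $Z$ is the total length of the backward arcs, then

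$$v_s=\tfrac12\big(B+E\min\{B,Z\}\big).$$

The values for $B$ and $B-1$ determine $P[Z\ge B]$. □

## 4 An index algorithm for components that are trees

Now let the shape of $Q$ be a tree, rooted at the starting node $r$. Each edge represents two opposite arcs. For $w\ne r$, let $a_w$ be the length of the arc from the parent to $w$, and $b_w$ the length of the arc back. Let $T_w$ be the subtree rooted at $w$. We delete any subtree that has no exit.

Searching a tree with free backtracking has an index solution; see Boodaghians, Fusco, Lazos and Leonardi [4], who extend the rule of Weitzman [17]. Our difficulty is that $b_w$ may be very large and is seen only after entering $w$. We let the traveler stay inside $T_w$ until all remaining options there have index above $b_w$. The return can then be charged against those options.

The accounting uses capped values as in Kleinberg, Waggoner and Weyl [11]. Comparing a restricted policy with a bound composed from its branches is in the spirit of Chawla, Christou, Harlev and Scully [6].

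Write $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$. Working upward from the leaves, define

$$\Gamma_i=\min\big(\{X_i\}\cup\{K_w:\ w\text{ a child of }i\}\big),$$

where for $w\ne r$

$$
\begin{aligned}
Z_w&=\Gamma_w\,\mathbf 1[\Gamma_w>b_w],\\
c_w(a)&=\delta a+E[\Gamma_w;\ \Gamma_w\le b_w]+\delta\,E[b_w;\ \Gamma_w>b_w],\\
\sigma_w(a)&=\text{the largest }\sigma\ge0\text{ with }E(\sigma-Z_w)^+=c_w(a),\\
K_w&=\max\{\sigma_w(a_w),\,Z_w\}.
\end{aligned}
$$

The pair $(b_w,\Gamma_w)$ depends only on observations in $T_w$, and so is independent of $a_w$. For $z\ge0$,

$$E[\min\{z,K_w\}\mid a_w=a]=\min\big\{z,\ c_w(a)+E\min\{z,Z_w\}\big\}. \tag{4}$$

Indeed, the second term on the right equals $z+E(\sigma-Z_w)^+-E(z-Z_w)^+$, where $\sigma=\sigma_w(a)$. Both sides of (4) are therefore $z$ when $z\le\sigma$. When $z>\sigma$, use $\min\{z,K_w\}=\min\{z,Z_w\}+(\sigma-Z_w)^+$.

Let $\Lambda$ be the set of all possible finite values of the $X_i$ and the $\sigma_w(a_w)$. The policy calls ROUND$(r,\lambda)$ for $\lambda\in\Lambda$ in increasing order, and halts as soon as it exits.

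> **Procedure** ROUND$(i,\lambda)$
>
> If $X_i=\lambda$, exit at $i$.
>
> For each child $w$ of $i$, in a fixed order:
>
> - If $\lambda=\sigma_w(a_w)$: go to $w$, call ROUND$(w,\mu)$ in increasing order for all $\mu\in\Lambda$ with $\mu\le\max\{\lambda,b_w\}$, and return to $i$.
> - If $\lambda>\sigma_w(a_w)$ and $\lambda>b_w$: go to $w$, call ROUND$(w,\lambda)$, and return to $i$.

When $\lambda>\sigma_w(a_w)$ the node $w$ has already been visited, so $b_w$ is known. At every node the rounds are run in increasing order, without omission or repetition.

We *charge* the traveler the exit price paid, plus $\delta$ times the length of each arc of $Q$ at its first traversal.

**Lemma 5** *The expected total charge is at most $E\,\Gamma_r$.*

**Proof** We prove the following by induction from the leaves. If the rounds at $i$ are run in increasing order, the exit occurs in round $\Gamma_i$. Moreover, given $\omega_i$, the expected charge in round $\lambda$ is at most $\lambda P[\Gamma_i=\lambda\mid\omega_i]$. Rounds after the exit have charge 0.

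Condition on $\omega_i$. First consider the instructions for one child $w$ alone, and put $\sigma=\sigma_w(a_w)$. They exit in round $\sigma$ exactly when $\Gamma_w\le\max\{\sigma,b_w\}$, that is, when $Z_w\le\sigma$. Otherwise they exit in round $\Gamma_w=Z_w$. In both cases they exit in round $K_w$.

Since $\omega_w$ determines $b_w$, the induction hypothesis bounds their expected charge in round $\sigma$ by

$$
\begin{aligned}
&\delta a_w+E[\Gamma_w;\ \Gamma_w\le\max\{\sigma,b_w\}]+\delta E[b_w;\ \Gamma_w>\max\{\sigma,b_w\}]\\
&\qquad\le c_w(a_w)+E[Z_w;\ Z_w\le\sigma]\ =\ \sigma P[Z_w\le\sigma]\ =\ \sigma P[K_w=\sigma].
\end{aligned}
$$

In a round $\lambda>\sigma$ the two arcs between $i$ and $w$ have already been charged. The expected charge is then at most $\lambda P[\Gamma_w=\lambda>b_w]=\lambda P[K_w=\lambda]$.

Now combine the children, which are independent given $\omega_i$. The exit occurs in round $\Gamma_i$. The charge just computed for $w$ in round $\lambda$ is incurred only if $X_i>\lambda$, the earlier children have $K>\lambda$, and the later children have $K\ge\lambda$. These conditions are independent of $T_w$. Thus $w$ contributes at most $\lambda$ times the probability that the exit occurs in round $\lambda$ inside $T_w$. Summing over $w$ and adding the exit at $i$ completes the induction. □

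The next lemma bounds the cost of every policy from below. The first half of its proof is the bound of Whittle [18] for bandit superprocesses (see also Brown and Smith [5]), which we prove in the form needed.

**Lemma 6** $E\,\Gamma_r\le\gamma^{|Q|}\,\mathrm{opt}_r(u)$.

**Proof** Consider a traveler who starts at $i$, has seen $\omega_i$, is confined to $T_i$, and may also retire at price $z$ whenever standing at $i$. Let $f_i(\omega_i,z)$ be the optimal cost. We show that if $T_i$ has height at most $h$, then

$$f_i(\omega_i,z)\ \ge\ E[\min\{z,\gamma^{-h}\Gamma_i\}\mid\omega_i]\qquad(z\ge0). \tag{5}$$

The lemma follows on taking $i=r$ and $z$ large. For a leaf, (5) is immediate.

Fix $\omega_i$. An *excursion* into a child $w$ starts at $i$ and ends with an exit in $T_w$ or with the next return to $i$. Let $\xi_w$ denote what is known about this branch, including $a_w$. Let $g_w(\xi_w,y)$ be the optimal cost from $i$ when only excursions into $w$ and retirement at price $y$ are allowed.

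As a function of $y$, this is an infimum of functions $\alpha+\pi y$ with $\alpha\ge0$ and $0\le\pi\le1$, one of which is $y$. It is concave, vanishes at 0, and has slopes in $[0,1]$. Hence

$$g_w(\xi_w,y)=E\min\{y,Y_w(\xi_w)\}$$

for a random variable $Y_w(\xi_w)$ whose tail probability at $y$ is the right derivative of $g_w$. Take these auxiliary variables independent, and set

$$\Psi=E\min\big\{z,\ X_i,\ \min_w Y_w(\xi_w)\big\}.$$

Suppose an excursion into $w$ has expected cost $\kappa$, including any exit price. By optimality of $g_w$,

$$g_w(\xi_w,y)\le\kappa+E[g_w(\xi'_w,y);\ \text{return}]\qquad\text{for all }y\ge 0.$$

Substitute for $y$ the minimum of $z$, $X_i$ and the other auxiliary variables, and average. This gives $\Psi\le\kappa+E[\Psi';\ \text{return}]$. Also $\Psi\le\min\{z,X_i\}$. An optimal policy needs only boundedly many excursions, since each may be assumed to discover a node or to exit. So $f_i(\omega_i,z)$ is at least the initial value of $\Psi$.

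Initially $\xi_w$ is just $a=a_w$. With only one branch available there is no reason to return to $i$ and enter again, so

$$g_w(a,y)=\min\{y,\ a+E f_w(\omega_w,y+b_w)\}.$$

Put $y'=\gamma^hy$. Applying (5) to $T_w$, which has height at most $h-1$, gives

$$\gamma^h\big(a+E f_w(\omega_w,y+b_w)\big)\ \ge\ a+E\min\{y'+b_w,\ \gamma\Gamma_w\}.$$

The last minimum is at least $\Gamma_w$ when $\Gamma_w\le b_w$. It is at least $\delta b_w+\min\{y',\Gamma_w\}$ when $\Gamma_w>b_w$. The right side is therefore at least $c_w(a)+E\min\{y',Z_w\}$. By (4),

$$E\min\{y,Y_w(a)\}\ \ge\ E[\min\{y,\gamma^{-h}K_w\}\mid a_w=a]\qquad\text{for all }y\ge0.$$

By independence we may replace the $Y_w$ in $\Psi$ by the $\gamma^{-h}K_w$, one at a time, without increasing its value. This proves (5). □

**Theorem 2** *A component whose shape is a tree has a $(\gamma,n/\delta)$-solution computable in polynomial time.*

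**Proof** Take $\hat u_r=E\,\Gamma_r$. The traveler simulates the rounds, and moves only when the simulation is about to discover a node or to exit. Each move follows the tree path to that node. There are at most $n$ moves, and each uses only arcs that the simulation has used, once each. The length traveled is thus at most $n/\delta$ times the charge for arcs. Lemmas 5 and 6 now give (1).

The set $\Lambda$ has polynomial size. The joint distribution of $(b_w,\Gamma_w)$ is obtained by multiplying tail probabilities, after conditioning on $\omega_w$ in the node-independent model. All probabilities have a common denominator of polynomial size. Each index satisfies

$$\sigma=\frac{c_w(a)+E[Z_w;\ Z_w\le\sigma]}{P[Z_w\le\sigma]},$$

so it multiplies the common denominator of the values found earlier by an integer of polynomial size. It is also at most $a+2\max\Gamma_w$. All numbers therefore have polynomial size. □

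## 5 The SPR problem on a star

Let $G-t$ be a star with center $s$. Both arcs between $s$ and leaf $i$ have deterministic length $c_i/2$. Arc $(i,t)$ has length $Y_i+c_i/2$, with the $Y_i$ independent, and arc $(s,t)$ has length 1. We allow negative $Y_i$ for now, since adding a constant to all arcs into $t$ adds the same constant to the cost of every policy.

Let $R$ be the set of unvisited leaves, and $y$ the least known cost of finishing from $s$. The optimal remaining cost satisfies

$$V(R,y)=\min\Big\{y,\ \min_{i\in R}\Big(c_i+E\min\big\{Y_i,\ V(R-i,\min\{y,Y_i+c_i\})\big\}\Big)\Big\}. \tag{6}$$

This is the search problem of Weitzman [17] with a fee for going back to an earlier offer. Agrawal, Sethuraman and Zhang [1] proved that ordering offers is NP-hard when going back is impossible. We need an inverse-polynomial gap for approximation, and we use the option of going back to encode universal quantifiers.

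For an integer $m\ge1$ put $F_m(x)=x/(1+mx)$. Thus $1/F_m(x)=1/x+m$, and $F_m$ is the $m$-fold iterate of $F_1$. Its tangent at $p\in(0,1]$ is

$$\ell_{m,p}(x)=\frac{x+mp^2}{(1+mp)^2},\qquad\text{and}\qquad \ell_{m,p}(x)-F_m(x)=\frac{m(x-p)^2}{(1+mp)^2(1+mx)}. \tag{7}$$

A leaf will act on the continuation value as a minimum of such tangents. It then matches $F_m$ only at points of our choosing.

**Leaves and places.** Take a quantified Boolean formula with variables $z_1,\dots,z_q$, quantified in that order, and $k$ nonempty clauses. Assume $qk\ge5$. Create the following leaves, each with a *size* $m_i$:

- for each of the $2q$ literals, a leaf of size $k$;
- for each clause, a leaf of size 1;
- $(q-1)k$ *filler* leaves of size 1;
- for each universal variable, a *coin* leaf of size 1.

Leaves other than coins are *ordinary*. Put $T(R)=1+\sum_{i\in R}m_i$, and let $\tau$ be its value on the set of all leaves.

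Picture cells numbered $1,\dots,\tau-1$. If leaf $i$ is visited from $R$, it *occupies* the $m_i$ consecutive cells whose lowest is $T(R-i)$. The cells are thus filled from the top down.

Starting at the top, for $j=1,\dots,q$ set aside one cell $T_j$ if $z_j$ is universal, followed in either case by a block $B_j$ of $k$ cells. Divide the remaining $2qk$ cells into blocks $E_\lambda$ of $k$ cells, one for each literal $\lambda$. Each leaf has the following *places*:

- a literal $\lambda$ of $z_j$: the block $B_j$ and the block $E_\lambda$;
- a clause: each cell of $E_\lambda$, for each literal $\lambda$ in the clause;
- a filler: each cell of each $E_\lambda$;
- the coin of $z_j$: the cell $T_j$.

Suppose every leaf occupies one of its places, and call the literal occupying $B_j$ true. Each false literal fills its own block $E_\lambda$, so each clause contains a true literal. Conversely, a satisfying assignment in the blocks $B_j$ can always be completed to such a placement.

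**Target values.** Put $\theta=\tau^{-9}$ and $y_j=1-j\theta/q$. Let $\mathcal Y$ consist of 1 and the $y_j$ for universal $z_j$. For $y\in\mathcal Y$ define $\Phi(1,y)=y$ and

$$
\Phi(T+1,y)=\begin{cases}
\ell_{1,1/T}\Big(\tfrac12\Phi(T,y)+\tfrac12\Phi(T,\min\{y,y_j\})\Big)&\text{if }T=T_j,\\[2pt]
F_1(\Phi(T,y))&\text{if $T$ is not a coin cell.}
\end{cases}
$$

Both $F_1$ and $\ell_{1,1/T}$ carry $1/T$ to $1/(T+1)$, and have slopes in $[\frac14,1]$ on $[0,1]$. By induction,

$$1/T-\theta\le\Phi(T,y)\le1/T.$$

Also $\Phi(T,y)$ increases with $y$, and each step shrinks its increments by a factor of at most 8. The numbers $1/T$ are at least $\tau^{-2}$ apart. Hence the values of $\Phi$ at distinct pairs $(T,y)$ differ by at least $\zeta=8^{-\tau}\theta/q$.

Call a visit from state $(R,y)$ *legal* if the leaf occupies one of its places, subject to one further rule. For universal $z_j$, the block $B_j$ must receive $z_j$ if $y=y_j$, and $\bar z_j$ otherwise.

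**Distributions.** For an ordinary leaf $i$, let $A_i$ be the set of numbers $\Phi(T,y)$ for which a visit with lowest cell $T$ and current value $y$ is legal. Put $c_i=1$ and

$$f_i(x)=\min\Big\{1+x,\ \min_{p\in A_i}\ell_{m_i,p}(x)\Big\}.$$

Let $Y_i\le1$ have $P[Y_i>x]$ equal to the right derivative of $f_i$ at $x$, for $x<1$. Then $Y_i$ has finite support, and $f_i(x)=1+E\min\{Y_i,x\}$ for $x\le1$.

For the coin $i$ of $z_j$, put $c_i=\frac14$ and $A_i=\{1/T_j\}$, and write $\ell_{1,1/T_j}(x)=\alpha+\beta x$. Since $T_j\ge10$, we have $\alpha\le0.01$ and $\beta\ge1/1.21$. Let

$$
Y_i=\begin{cases}
-(\frac14-\alpha)/(1-\beta)&\text{with probability }1-\beta,\\
\frac34&\text{with probability }\beta/2,\\
y_j-\frac14&\text{with probability }\beta/2.
\end{cases}
$$

Every leaf satisfies $c_i+E\min\{Y_i,0\}\ge0$. Induction in (6) then gives $V(R,y)\ge\min\{y,0\}$ for all real $y$. So for $y\in\mathcal Y$ it is optimal to accept a negative $Y_i$ at once. A nonnegative $Y_i$ at an ordinary leaf does not change $y$. The term of (6) for an ordinary leaf is therefore

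$$f_i\big(V(R-i,y)\big), \tag{8}$$

and the term for the coin of $z_j$ is

$$\ell_{1,1/T_j}\Big(\tfrac12\min\{\tfrac34,V(R-i,y)\}+\tfrac12\min\{y_j-\tfrac14,V(R-i,\min\{y,y_j\})\}\Big). \tag{9}$$

In particular $0<V(R,y)\le1$ for $y\in\mathcal Y$. We call the states appearing in (8) and (9) the *successors* of the visit.

**Lemma 7** *Let $y\in\mathcal Y$, $R\neq\emptyset$ and $T(R)-1/V(R,y)\le\theta$. Then the leaves of $R$ can be ordered so that each occupies one of its places and the first attains the minimum in (6).*

**Proof** Follow optimal choices from $(R,y)$ until stopping is optimal. At a coin, pass to the successor of smaller value. Suppose a step visits leaf $i$ and moves from value $x$ to value $x'$. We claim

$$x-F_{m_i}(x')\ \ge\ \tau^{-3}\,\mathrm{dist}(x',A_i)^2. \tag{10}$$

For an ordinary leaf this follows from (7) and (8), because $f_i$ is a minimum of tangents on $[0,1]$. For a coin, (9) gives $x\ge\ell_{1,1/T_j}(\min\{0.7,x'\})$. If $x'\le0.7$ we use (7) again. Otherwise $x\ge0.57$ while $F_1(x')\le\frac12$, and (10) still holds.

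Put $e=T-1/V$ at each state on the path. In one step $e$ decreases by $1/F_{m_i}(x')-1/x$, which is at least the left side of (10). At the last state $V\ge1-\theta$, so there $e\ge T-1-2\theta$. Since $e\le\theta$ at the start, no leaf remains at the end, and $-2\theta\le e\le\theta$ throughout.

It follows that each $x'$ is within $2\theta$ of $1/T'$, where $T'$ is the lowest cell occupied by $i$. By (10), $x'$ is also within $\sqrt{3\theta\tau^3}\le2\tau^{-3}$ of $A_i$. Each point of $A_i$ is within $\theta$ of $1/T''$ for the lowest cell $T''$ of some place of $i$. Thus $|1/T'-1/T''|\le2\tau^{-3}+3\theta<\tau^{-2}$, and so $T'=T''$. □

Call a state *winning* if all its remaining leaves can be visited legally, whichever successors occur at the coins. The coin of $z_j$ has one successor with $y=y_j$ and, in legal play from the initial state, one with $y>y_j$. By the discussion of places, the initial state is winning exactly when the formula is true.

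**Lemma 8** *For $y\in\mathcal Y$ we have $V(R,y)\ge\Phi(T(R),y)$. Equality holds if $(R,y)$ is winning. Otherwise the difference is at least $\zeta^2\tau^{-3|R|}$.*

**Proof** We use induction on $|R|$, the case $R=\emptyset$ being trivial. At a winning state, take a legal visit whose successors are winning. Then (7)–(9) give $V\le\Phi$.

It remains to show that $V-\Phi<\zeta^2\tau^{-3|R|}$ implies both that $V\ge\Phi$ and that the state is winning. Under this hypothesis $V\le1/T(R)+\theta\tau^{-2}$, so Lemma 7 applies. Hence some optimal leaf $i$ occupies one of its places. Write $V'$ and $\Phi'$ for the values at a successor. By induction $V'\ge\Phi'$.

If $i$ is ordinary, it occupies no coin cell, and so $\Phi=F_{m_i}(\Phi')$. The slopes of $f_i$ are at least $\tau^{-2}$. By (7) and (8),

$$V-\Phi\ \ge\ \tau^{-3}\,\mathrm{dist}(\Phi',A_i)^2+\tau^{-2}(V'-\Phi')\ \ge\ 0.$$

The distance must be less than $\zeta$, hence zero, so the visit is legal. Also $V'-\Phi'<\zeta^2\tau^{-3(|R|-1)}$, so the successor is winning.

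If $i$ is a coin, the visit is legal. By (9), $V-\Phi$ is at least $\beta/2$ times the sum, over the two successors, of $\min\{0.7,V'\}-\Phi'$. As $\Phi'\le0.1$, both terms are nonnegative. Each is then less than $\zeta^2\tau^{-3(|R|-1)}$, which forces it to equal $V'-\Phi'$. Both successors are therefore winning. □

**Theorem 3** *Let $G-t$ be a single star in which opposite arcs have equal deterministic lengths. Then comparing $v_s$ with a given rational is PSPACE-hard, and there is no FPTAS unless P = NP.*

**Proof** Deciding quantified Boolean formulas is PSPACE-complete [10]. By Lemma 8, the initial value is $\Phi(\tau,1)$ for a true formula. For a false formula it is larger by at least $\zeta^2\tau^{-3\tau}$.

The exact values of $\Phi$ may need too many bits, so we round them. Their recursion is nonexpansive, and can be evaluated to within $2^{-b}$ in time polynomial in $b$ and $\tau$. Use such approximations, lying in $(0,1]$, for the sets $A_i$ of the ordinary leaves. Formulas (8) and (9) remain valid. Since $|\partial\ell_{m,p}(x)/\partial p|\le2m$ for $x,p\in[0,1]$, the initial value changes by at most $2\tau\,2^{-b}$. A polynomial choice of $b$ preserves the gap. Adding a constant to the arcs into $t$ makes all lengths nonnegative.

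For the second assertion take all variables existential, which gives the satisfiability problem. Then $\mathcal Y=\{1\}$ and $\Phi(T,1)=1/T$, so no rounding is needed. A satisfiable formula has value $1/\tau$. By Lemma 7, an unsatisfiable one has value above $1/(\tau-\theta)\ge1/\tau+\tau^{-11}$.

Every tangent used has nonnegative intercept and slope at most $\tau/(\tau+1)$. Thus $f_i(x)=1+x$ for $x\le-(\tau+1)$, and so $Y_i\ge-(\tau+1)$. Adding $\tau+1$ to the arcs into $t$ leaves a relative gap of at least $\tau^{-13}$, which an FPTAS would detect. □

A random price with values $x_1<\dots<x_p$ can be produced by independent routes that are either open or blocked. Route $e$ has price $x_e$ and is open with probability

$$P[X=x_e\mid X\ge x_e]. \tag{11}$$

The cheapest open route then has the required distribution. Apply this to the arcs into $t$, using for each route a randomly blocked edge of length 0 followed by a deterministic edge. It follows that both conclusions of Theorem 3 hold for the undirected Canadian traveler problem with independently blocked edges, on series-parallel graphs in which $G-t$ is a tree of depth two. Tree-structured and series-parallel graphs are among the cases raised in [9].

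## 6 The SPR problem in the presence of a triangle

To prove (d) we construct a component whose arcs are either free or blocked. Its value is proportional to its exit prices, so a small gap can be raised to a power by placing copies in series.

We reduce from FEEDBACK ARC SET [10]. The input is a loopless digraph on $\{1,\dots,q\}$ with nonempty arc set $\mathcal E$, and an integer $0\le f\le|\mathcal E|$. The question is whether some order of the vertices has at most $f$ backward arcs. Let $f^*$ be the least possible number, and put $K=12|\mathcal E|$.

We first encode the digraph by distributions. The use of canceling pairs is modeled on the construction of McGarvey [12] for majority relations.

**Lemma 9** *One can construct in polynomial time distributions $\nu_1,\dots,\nu_q$ on $\{1,\dots,K\}$ and a rational $C$ with the following property. Let $\xi_i\sim\nu_i$ be independent, and put $D_{ij}=E[((\xi_i-\xi_j)^+)^2]$. Then every order satisfies*

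$$\sum_{i\text{ before }j}D_{ij}=C+\frac{4}{9K^2}\cdot(\text{number of backward arcs}).$$

**Proof** For signed measures define the antisymmetric bilinear form

$$B(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)\,(x-y)|x-y|.$$

Then $D_{ij}-D_{ji}=B(\nu_i,\nu_j)$.

Let $d_x$ have masses $1,-3,3,-1$ at $x,x+1,x+2,x+3$. It annihilates polynomials of degree at most two, so $B(d_x,d_y)=0$ when $|x-y|\ge3$. Direct expansion gives

$$B(d_{x+2},d_x)=1+0-15+80-135+96-25=2.$$

Let $\mathbf 1$ be counting measure on $\{1,\dots,K\}$. If $d_x$ is supported in this set, only the points $x+1$ and $x+2$ of $\mathbf 1$ contribute to $B(d_x,\mathbf 1)$. Its value is $-4$, whatever $x$ is.

Start with $\mu_i=0$ for all $i$. For the $e$-th arc $(i,j)$ put $x=12(e-1)$, add $d_{x+1}-d_{x+7}$ to $\mu_i$, and add $d_{x+3}-d_{x+9}$ to $\mu_j$. The terms of any one $\mu_i$ have disjoint supports, so $\nu_i=(3\cdot\mathbf 1+\mu_i)/(3K)$ is a probability distribution. We have $B(\mathbf 1,\mathbf 1)=B(\mu_i,\mathbf 1)=0$, and hence

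$$D_{ij}-D_{ji}=\frac4{9K^2}\big(\mathbf 1[(j,i)\in\mathcal E]-\mathbf 1[(i,j)\in\mathcal E]\big).$$

The lemma follows by splitting $D$ into its symmetric and antisymmetric parts. □

Choose the parameters

$$p=\frac1{100q^3K^4},\qquad\theta=p^2,\qquad c=2\theta qpK,\qquad M=6qK,\qquad H=p^{-6},\qquad\Delta=\frac{\theta p^2}{9K^3}.$$

The component has a center $h$, where the traveler starts, leaves $1,\dots,q$, and two more nodes $g$ and $g'$. Its exit prices are as follows.

- At $h$ and $g'$ the price is $H$.
- At leaf $i$, with probability $p$ the price $X_i$ is drawn from $\nu_i$. We call this a *hit*. Otherwise $X_i=H$.
- At $g$ the price $X_g$ is 0 with probability $1-\theta$ and $M$ with probability $\theta/2$. For each $k=1,\dots,K$ it is $k+\frac12$ with probability $\theta/(2K)$.

The arcs $(h,i)$, $(h,g)$ and $(g,g')$ have length 0. Arc $(i,h)$ is blocked with probability $c/EX_i$, and arc $(g',h)$ is blocked with probability $1/H$. Otherwise these arcs have length 0. All the random choices are independent. The shape is $S_{q+2}^+$. Let $U$ be the value of this component problem.

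**Lemma 10** *We have $\theta\le U<1$, and one can compute in polynomial time a rational $C'$ such that $|U-C'-\Delta f^*|\le0.3\,\Delta$.*

**Proof** Exiting at $g$ costs at most $\theta M<1$ in expectation. When $X_g>0$, every price is at least 1. This proves the first assertion. For the second we make two simplifications, and then solve the simplified problem.

*Replacing risks by tolls.* A visit to leaf $i$ leaves the traveler stranded there with probability $c/EX_i\le1/H$, and this contributes exactly $c$ to the expected cost. Continuing from $g$ similarly contributes exactly 1. From $h$, any price already seen can be reached for free.

Consider instead the problem without blocking in which inspecting a leaf costs $c$ and continuing from $g$ costs 1. The optimality equations of the component are obtained from those of this problem by multiplying continuation values by factors in $[1-1/H,1]$. The values of the toll problem are at most $M$, and there are at most $q+1$ such steps. The two optimal costs thus differ by at most $(q+1)M/H\le\Delta/10$.

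*Waiving late inspections.* Now make inspections free once the traveler has continued from $g$. An optimal policy continues only if $X_g>0$. So the value changes by at most $\theta qc\le\Delta/10$.

Let $m=\min_iX_i$ be the least leaf price. In the simplified problem the traveler inspects some leaves and then goes to $g$, since that is cheaper than any other exit. At $g$ the choice is between paying $X_g$ and paying $1+\min\{X_g,m\}$.

*Inspection stops at the first hit.* Suppose the least price seen is $y\le K$. Even with full information, the expected cost at $g$ would be $E\min\{X_g,1+m\}$. Going there at once costs at most $E\min\{X_g,1+y\}$. The difference is at most $\theta qpK<c$, so a further inspection is not worthwhile.

*Inspection continues until the first hit.* Suppose there has been no hit and some leaf remains. A traveler who went to $g$ now would accept $X_g=M$, because $1+(1-qp)M\ge M$. One more inspection cannot raise the expected cost at $g$ for any value of $X_g$. With probability $p$ it gives a hit, which lowers the cost for $X_g=M$ to at most $K+1$. The gain is at least $\frac12\theta p(M-K-1)>c$.

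An optimal policy therefore fixes an order, inspects until the first hit or until no leaf remains, and goes to $g$. Its expected inspection cost is $c\sum_{l=0}^{q-1}(1-p)^l$, whatever the order.

*The cost of an order.* Let $y$ be the first hit, with $y=m=H$ if there is none. The decision at $g$ agrees with the fully informed one when there is no hit or when $X_g\in\{0,M\}$.

Suppose there is a hit and $X_g=k+\frac12$. If $k>y$, the traveler continues, and would do so with full information. If $k\le y$, continuing costs at least $1+(1-qp)k>k+\frac12$ in expectation, so the traveler accepts. Compared with full information, this loses $k-\frac12-m$ when $m<k\le y$. The sum of these losses over $k$ is $(y-m)^2/2$. The cost of the order is therefore

$$c\sum_{l=0}^{q-1}(1-p)^l+E\min\{X_g,1+m\}+\frac{\theta}{4K}\,E(y-m)^2. \tag{12}$$

The first two terms do not depend on the order and are computable in polynomial time.

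At least two hits are needed for $y\ne m$. The event that the only hits are $i$ and $j$, with $i$ before $j$, contributes $p^2(1-p)^{q-2}D_{ij}$ to $E(y-m)^2$. Three or more hits have probability at most $\binom q3p^3$. Hence

$$\Big|E(y-m)^2-p^2\sum_{i\text{ before }j}D_{ij}\Big|\le q^3p^3K^2.$$

The resulting error in (12) is at most $\Delta/10$. Apply Lemma 9 and minimize over orders. The three errors total at most $0.3\,\Delta$. □

**Theorem 4** *For every fixed $\epsilon>0$ it is NP-hard to approximate $v_s$ within $2^{I^{1-\epsilon}}$, even if all lengths are 0 or 1 and every shape is a single vertex or some $S_k^+$.*

**Proof** Take $d$ copies of the component, with centers $h_1,\dots,h_d=s$. Add a node $h_0$ with one arc, of length 1, to $t$. Represent a blocked arc by the length 1.

For each copy $l$ and each possible price $x$, add a node $z_{l,x}$ with two outgoing arcs. The arc to $h_{l-1}$ has length 0. The arc to $t$ has length 1 with probability $x/H$, and length 0 otherwise. Inductively $v_{h_{l-1}}\le1$, so this node has value $(x/H)\,v_{h_{l-1}}$.

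Realize each exit price in copy $l$ by arcs to the nodes $z_{l,x}$. In the arc-independent model these arcs have length 0 independently with the probabilities (11), and length 1 otherwise. In the node-independent model exactly one of them has length 0, chosen with the distribution of the price.

Every node of the copy now has an exit costing at most 1, so its arcs of length 1 are never useful. The exit prices are those of the original component multiplied by $v_{h_{l-1}}/H$. Hence $v_{h_l}=(U/H)\,v_{h_{l-1}}$ and

$$v_s=(U/H)^d.$$

Put $U_0=C'+\Delta(f+0.3)$. Since $\theta\le U<1$ and $\Delta(|\mathcal E|+1)<\theta$, Lemma 10 gives $0<U_0<2$. If $f^*\le f$, then $U\le U_0$. Otherwise $U\ge U_0+0.4\Delta\ge(1+\Delta/5)U_0$. The two cases are thus separated by a factor $(1+\Delta/5)^d$ in $v_s$.

Both $1/\Delta$ and the size of one copy are polynomial in $q$, so $I\le q^{O(1)}d\log d$. Taking $d$ to be a sufficiently large power of $q$, depending on $\epsilon$, makes the factor exceed $2^{I^{1-\epsilon}}$. □

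**Proof of Theorem 1** Since $S_k$ is a minor of $S_k^+$, the four hypotheses are exhaustive and mutually exclusive.

In (a) the components have bounded size by Lemma 2(ii), and Lemma 3 applies.

In (b), apply Lemmas 1 and 3 with $\rho=1$ and $\delta=\epsilon/(4n)$. For $\epsilon\le1$ the ratio is at most $e^{\epsilon/2}\le1+\epsilon$. The hardness is Lemma 4.

In (c), Lemma 2(iii) shows that each shape is a tree or has no $S_{3k}$ minor. Take $\delta=1/n$. Theorem 2 and Lemma 3 give a $(\gamma,n^2)$-solution for every component, and Lemma 1 gives ratio $e^2n^2<8n^2$. The hardness is Theorem 3.

Case (d) is Theorem 4. The networks of Lemma 4 and Theorem 3 have at most two random arcs leaving any node, so they are instances of both independence models. □

Two questions remain. The first is the best ratio in case (c), and in particular whether a constant ratio is possible. The second is whether there is a similar classification that takes account of the directions of the arcs inside a component.
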